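# The Exact Context Cost of Recursive Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that can call itself can carry out computations much longer than its context window. Yang, Srebro and Li proved that context $O(S)$ suffices for time $2^{O(S)}$. The constant hidden in that exponent decides what a given window can do, and we determine it. With $V$ ordinary tokens in its vocabulary, a constant-size recursive Transformer simulates $T$ steps of a random-access machine (RAM) using
$$2\log_V T+O(\log\log T)$$
tokens of context beyond the input. We prove a matching converse for every polynomial-time generator that passes only ordinary tokens between contexts and keeps boundedly many blocks open in each. For these models, $s$ tokens of working context correspond to RAM time $V^{s/2}$, up to factors polynomial in the context length. A second construction reduces the recursion depth needed for Turing machine time $T$ from $O(T)$ to $O(1+T\log S/S^2)$ at context $O(S)$.

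## 1 Introduction

The context window limits how long a language model can reason. Chain of thought keeps every intermediate step, so its context grows with the running time (Merrill & Sabharwal, 2024). Summarization lowers the requirement to the working space of the computation (Yang et al., 2025). Recursion goes further: the model opens a fresh context for each subtask and keeps only the answer.

Yang, Srebro and Li (2026a) formalized this mechanism. Their main theorem states that, for $S(n)\ge n$, every problem in $\mathsf{TIME}(2^{O(S(n))})$ has a recursive model with context $O(S(n))$. They also showed that time $2^{O(S(n))}$ suffices to simulate such a model.

These results fix the reachable running time only up to an unspecified power. How many steps does a given window actually support? Does the answer change for algorithms that use random access to memory? How deep must the recursion be?

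We show that multiplying the running time by the vocabulary size costs two tokens of context, even for RAMs. The obstacle is that the natural subtask, "what does address $A$ hold at time $t$?", has two long arguments. We reorganize the simulation so that every subtask has one, a time stamp, and addresses are never written down. A context then holds its own time stamp and one other. A counting argument shows that the resulting factor two is necessary.

| | Yang et al. (2026a) | This paper |
|---|---|---|
| Context beyond the input | $O(\log T)$, one-tape machines | $2\log_V T+O(\log\log T)$, RAMs |
| Time to simulate $s$ such tokens | $2^{O(n+s)}$ | $V^{s/2}(n+s)^{O(1)}$, for bounded nesting |
| Depth at context $O(S)$ | $O(T)$ | $O(1+T\log S/S^2)$ |
| Generated tokens at context $O(S)$ | $O(S\cdot4^T)$ | $2^{O(S+T\log S/S)}$ |

The last two rows come from a separate construction for multitape machines, which builds on Williams (2025).

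## 2 Recursive Models

We use the model of Yang et al. (2026a) and keep track of its vocabulary. There are $V\ge3$ *ordinary* tokens $0,\dots,V-1$. There are also four *control* tokens: the openers ⟨call⟩ and ⟨return⟩, and the closers ⟨/call⟩ and ⟨/return⟩. Inputs are strings $x\in\{0,1\}^n$.

The state is a stack of strings called *frames*, initially just $x$. A deterministic generator appends tokens to the top frame. A closer is matched with the last opener of its kind and acts as follows.

- **Call.** The frame $y$⟨call⟩$q$⟨/call⟩ becomes $y$, and a new frame $q$ is pushed. We call $q$ the *query* of the new frame.
- **Return.** The frame $y$⟨return⟩$a$⟨/return⟩ is popped, and $a$ is appended to its parent. At the root, $a$ is the output.

### 2.1 Variants

**Prompt prefixing.** In a *basic* model the generator sees only the top frame. In a *prefixed* model it also sees $x$ in front of each non-root frame. This is Variant 1 of Yang et al. (2026a).

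**Payloads and nesting.** A model is *clean* if all payloads $q$ and $a$ consist of ordinary tokens, as in the definition of Yang et al. (2026b). It has *nesting $k$* if it is clean and no frame ever holds more than $k$ openers. It has *bounded nesting* if this holds for a constant $k$.

Nesting concerns a single frame and does not limit recursion depth. The expression `return f(f(z))` has nesting three. Both proofs of the main theorem in Yang et al. (2026a) have nesting one.

## 3 Computational Power of Recursive Models

### 3.1 Resources and Machine Models

**Local space.** The *local space* is the greatest length of a frame during the run, including control tokens and any visible prefix. The class $\mathsf{RM}(S,D,N)$ contains the languages decided by a basic model with a Transformer generator, local space $S$, stack depth $D$, and $N$ generated tokens.

**Transformers.** As in Yang et al. (2026a), Transformers are causal and have constant size, average-hard attention, a positional embedding, and logarithmic precision. Ours use ReLU layers and an explicit embedding, and can be evaluated in polynomial time.

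**RAMs.** A RAM is a fixed program with finitely many registers and an addressable memory. These hold nonnegative integers and are initially zero. One step is a load, a store, a conditional jump, a read of an input symbol, or a standard arithmetic or bitwise operation. A RAM *runs in time* $T(n)\ge n$ if it halts within $T(n)$ steps and its integers have $O(\log T(n))$ bits.

A RAM *tabulates* $L$ if, on input $1^n$, it halts with the bit $L(x)$ in cell number $x$ for every $x\in\{0,1\}^n$.

### 3.2 Main Result

**Theorem 1 (Sharp Simulation).** *Fix $V\ge3$.*

*(a) If a RAM decides $L$ in time $T(n)$, then a prefixed model decides $L$ with local space*
$$n+2\log_V T+O(\log\log T).$$

*(b) If a RAM tabulates $L$ in time $\tau(n)\ge2^n$, then a basic model decides $L$ with local space*
$$2\max\{n,\log_V\tau\}+O(\log\log\tau).$$

*Both models have nesting three and a Transformer generator.*

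The proof is in Appendix A. It needs no constructibility assumption. A language decided in time $T$ can be tabulated in time $O(2^nT)$, so taking $T=2^{O(S)}$ in part (b) recovers the main theorem of Yang et al. (2026a).

**Remark 1: Why tabulation appears.** In a basic model the answer to a query does not depend on the root input. All inputs therefore share one collection of subtasks. Section 4 shows that tabulation time is exactly the right measure in this setting.

**Remark 2: Caching.** The model in (a) has $T\operatorname{polylog}T$ distinct queries, and each frame generates $O(\log T)$ tokens. If answers are cached, it generates $T\operatorname{polylog}T$ tokens in total. Up to polylogarithmic factors, this matches the chain-of-thought simulations of RAMs by Li et al. (2026), which keep their traces in context.

### 3.3 Reducing the Recursion Depth

Each level of recursion can cover a number of steps that is almost quadratic in the context length.

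**Theorem 2 (Context versus Depth).** *Suppose a multitape Turing machine decides $L$ in time $T(n)$, and let $S(n)\ge n+\log_2T(n)$ be space-constructible. Then, over a vocabulary depending on the machine,*
$$L\in\mathsf{RM}\Big(O(S),\;O\big(1+T\log S/S^2\big),\;2^{O(S+T\log S/S)}\Big).$$

The proof is in Appendix B. For $S=\Theta(\log T)$, the depth is $O(T\log\log T/\log^2T)$ and the number of tokens is $2^{o(T)}$. The depth becomes constant once $S\ge\sqrt{T\log T}$. That endpoint already follows from Williams (2025) and the constant-depth theorem of Yang et al. (2026a).

## 4 Optimality of the Simulation

For a recursive model, set
$$\beta=\begin{cases}\sqrt V&\text{if it has bounded nesting},\\ \sqrt{2V}&\text{if it is clean with unbounded nesting},\\ V+4&\text{otherwise.}\end{cases}$$

**Theorem 3 (Upper Bounds on Power).** *Suppose a recursive model with a polynomial-time generator decides $L$.*

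*(a) If it is prefixed and has local space $n+s(n)$, then a RAM decides $L$ in time $\beta^{s}(n+s)^{O(1)}$.*

*(b) If it is basic and has local space at most $S(n)$, where $S(n)\ge2n$, then a RAM tabulates $L$ in time $\beta^{S}S^{O(1)}$.*

The square root arises because a query is written inside its parent's frame. Long queries come from short contexts, and there are few of those. Appendix C gives the proof. Substituting these time bounds into Theorem 1 gives a characterization.

**Corollary 4 (Exact Power).** *Consider models with bounded nesting and a polynomial-time generator.*

*(a) $L$ has a prefixed model with local space $n+s+O(\log(n+s))$ if and only if a RAM decides $L$ in time $V^{s/2}(n+s)^{O(1)}$.*

*(b) For $S\ge2n$, $L$ has a basic model with local space $S+O(\log S)$ if and only if a RAM tabulates $L$ in time $V^{S/2}S^{O(1)}$.*

In particular, a constant-size Transformer over the same vocabulary can replace any such generator at the cost of logarithmically many extra tokens.

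**Corollary 5 (Unconditional Lower Bound).** *Let $T(n)\ge n$ be computable in RAM time $O(T(n))$. There is a language decidable in RAM time $O(T)$ for which every prefixed model with a polynomial-time generator needs local space at least*
$$n+\log_\beta T-O(\log(n+\log T))$$
*for all large $n$.*

For bounded nesting, $\log_\beta T=2\log_VT$. For example, at $T=V^n$ there is a language for which $3n+O(\log n)$ tokens suffice and $3n-O(\log n)$ are necessary.

## 5 Discussion

### 5.1 Scope of the Lower Bound

We prove the exact constant only for bounded nesting. For all clean models, the leading terms of the two bounds differ by a factor $1+1/\log_2V$, which is $17/16$ at $V=2^{16}$. For arbitrary payloads the gap is about a factor two. We do not treat the question-preservation variant of Yang et al. (2026a).

A substantial gain from arbitrary payloads would have consequences beyond this model. A query contains no ⟨call⟩, so it is never erased from its frame. In a prefixed model with local space $n+s$, adjacent queries on the stack therefore have total length at most $s$. A terminating run never has the same query twice on the stack, so its depth is $O((V+4)^{s/2})$.

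Achieving $s\le(2-\varepsilon)\log_{V+4}T$ with a polynomial-time generator would thus simulate RAM time $T$ in space $T^{1-\varepsilon/2}\operatorname{poly}(n,\log T)$. Williams (2025, Remark 1.6) leaves such simulations of RAMs open.

### 5.2 Limits on Depth

Let $S$ be time-constructible, and let the generator be computable in space $O(S)$. A model with local space $S$ and depth $D$ can then be simulated in alternating time $O(DS^2)$ by the midpoint argument of Chandra et al. (1981). Indeed, $O(S)$ halvings, each guessing $O(S)$ bits, reduce the history of a frame to one move. That move is either a generator step or the history of a child.

Theorem 2 achieves $DS^2=O(S^2+T\log S)$. Reaching $T^{1-\varepsilon}$ would give a polynomial speedup of multitape time by alternation. The best such simulation we know takes time $O(T/\log T)$ (Dymond & Tompa, 1985). Without caching, our token bounds remain doubly exponential in $S$ when $T=2^{\Theta(S)}$.

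### 5.3 A Consequence for Pushdown Automata

Cook (1972) proved that two-way deterministic pushdown automata can be simulated in linear RAM time. Our construction gives a converse up to polylogarithmic padding, proved in Appendix D.

**Corollary 6.** *If a RAM decides $L$ in time $T$, there are a constant $c$ and a two-way deterministic pushdown automaton with the following property. For all $N\ge cT(|x|)\log^c(T(|x|)+2)$, it accepts $x\#^N$ exactly when $x\in L$.*

## 6 Related Work

**Recursion in Language Modeling.** The model and the theorem we improve are due to Yang et al. (2026a). Yang et al. (2026b) study its generalization. The tail-call device in Appendix B comes from Yang et al. (2025, 2026a). Our attention primitives are standard; see Pérez et al. (2021) and Yang et al. (2025).

**Recursion in Classical Computation Theory.** Cook (1971) showed that a pushdown store with workspace $O(S)$ captures time $2^{O(S)}$. Reductions to two-way pushdown automata with polynomial padding appear in Galil (1977). Summarizing a pushdown computation by its state at the matching pop, and memoizing these summaries, are ideas of Cook (1972) and Jones (1977); see also Glück (2013). We use both.

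The closest sharp result we know is by Balasubramanian and Majumdar (2026). They simulate multitape time $T$ by circuits whose gates have locally editable names of $\log_2T+O(\log\log T)$ bits, and deduce lower bounds for pushdown reachability. Their wiring is independent of the input and relies on the locality of tape heads. Lemma 8 below attains the same name length for subtasks of a RAM, whose dependencies are found during the recursion.

The data structure behind Lemma 8 is a trie made persistent by path copying (see Driscoll et al., 1989). We recompute its pointers instead of storing them. Describing RAM memory through the last access to an address is also classical (e.g., Grandjean & Schwentick, 2002).

**Time versus Space.** Theorem 2 uses as a black box the simulation of Williams (2025), which rests on Cook and Mertz (2024). A preprint of OpenAI (2026) gives a better space exponent for one-tape machines. We do not use it.

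## 7 Conclusion

With bounded nesting, $s$ tokens of working context give a recursive model the power of RAM time $V^{s/2}$, up to factors polynomial in the context length. A constant-size Transformer attains this bound. The exact constant for unrestricted nesting and payloads, and the optimal recursion depth, remain open.

## A Proof of Theorem 1

We first express the RAM through recursive procedures that share one long register. We then run these procedures on a pushdown machine, and finally implement that machine with a Transformer.

### A.1 Preliminaries and Setup

For each word size $w$, we replace the RAM by a *round machine*. It has a state of $O(w)$ bits, whose first $h=O(w)$ bits form an address, and a memory of $2^h$ bits. Both are initially zero.

Let $A_t$ be the address at the start of round $t\ge1$. In that round a NAND circuit $C_w$ receives three things: the state, the memory bit at $A_t$, and the input symbol $x_t$, which is blank for $t>n$. It outputs the next state, a bit $v_t$ that is written at $A_t$, and a status. The status is *continue*, *overflow*, *accept* or *reject*.

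The state holds the RAM's registers, its program counter, and a constant number of buffers. The first $O(n)$ rounds copy the input to a reserved part of memory. Each RAM instruction then takes $O(w)$ rounds, moving words one bit at a time. A read writes back the bit it found. The machine reports overflow as soon as the input length or a computed integer fails to fit in $w$ bits.

We fix one feature of the memory layout. The address of the lowest bit of RAM cell $c$ consists of the binary digits of $c$, least significant first, followed by zeros.

The round function is computable in time polynomial in $w$. Polynomial-time functions have logspace-uniform circuits (Arora & Barak, 2009, Chapter 6). Hence $C_w$ has size $w^{O(1)}$, and the type and predecessors of any gate can be computed in space $O(\log w)$.

A status other than *continue* occurs within $O(wT)$ rounds. For some $w=O(\log T)$ there is no overflow.

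### A.2 Recursive Construction

For $t\ge0$ and a bit string $\alpha$ of length at most $h$, define
$$\mathrm{last}(t,\alpha)=\max\big(\{0\}\cup\{1\le u\le t:\ A_u\text{ begins with }\alpha\}\big).$$
For $t\ge1$ and a bit $b$, define
$$\mathrm{prev}(t,j)=\mathrm{last}(t-1,\;A_t[1..j])\qquad(0\le j\le h),$$
$$\mathrm{link}(t,j,b)=\mathrm{last}(t,\;A_t[1..j-1]\,b)\qquad(1\le j\le h).$$
Set $\mathrm{link}(0,j,b)=0$. The key identity, valid for $|\alpha|<h$, is
$$\mathrm{last}(t,\alpha b)=\mathrm{link}\big(\mathrm{last}(t,\alpha),\,|\alpha|+1,\,b\big).\tag{1}$$

To prove it, let $u=\mathrm{last}(t,\alpha)$. If $u=0$, both sides are zero. Otherwise $A_u$ begins with $\alpha$, and no address in rounds $u+1,\dots,t$ does. Both sides then equal $\mathrm{last}(u,\alpha b)$.

We have $\mathrm{prev}(t,0)=t-1$. For $t,j\ge1$, applying (1) at time $t-1$ gives
$$\mathrm{prev}(t,j)=\mathrm{link}\big(\mathrm{prev}(t,j-1),\,j,\,A_t[j]\big),\tag{2}$$
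$$\mathrm{link}(t,j,b)=\begin{cases}t&\text{if }A_t[j]=b,\\ \mathrm{link}\big(\mathrm{prev}(t,j-1),\,j,\,b\big)&\text{otherwise.}\end{cases}\tag{3}$$

In both recurrences, $t$ can be overwritten once the single bit $A_t[j]$ is known. This lets the following procedures share one register $R$. All other variables, apart from $w$, are local.

```
PREV(j):                        replaces R by prev(R, j)
  if j = 0:  R ← R − 1
  else:      b ← GATE(address bit j); PREV(j−1); LINK(j, b)

LINK(j, b):                     replaces R by link(R, j, b)
  if R ≠ 0 and GATE(address bit j) ≠ b:
      PREV(j−1); LINK(j, b)

GATE(g):                        value of g in round R; preserves R
  if g = NAND(g1, g2):
      return NAND(GATE(g1), GATE(g2))
  if g is a bit of the input symbol:
      return that bit of x_R
  if g is bit i of the incoming state:
      if R = 1: return 0
      R ← R − 1; b ← GATE(bit i of the next state); R ← R + 1
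      return b
  if g is the incoming memory bit:
      save R on the stack; PREV(h)
      b ← 0 if R = 0, else GATE(written bit)
      restore R; return b
```

Here "address bit $j$" means bit $j$ of the incoming state.

**Lemma 7 (Correctness).** *Started with $R=t\ge1$, each procedure terminates with its stated effect and keeps $R\le t$ throughout. The same holds for LINK at $t=0$.*

*Proof.* We use induction on $t$. The case $t=0$ is immediate. For $t\ge1$ we verify the calls in the following order.

1. GATE on an incoming state bit makes calls only at time $t-1$. This covers the address bits.
2. PREV$(j)$ is correct by (2) and induction on $j$. Its call to LINK starts at time $\mathrm{prev}(t,j-1)<t$.
3. LINK is correct by (3) and the first two items. Its recursive call also starts at a time below $t$.
4. The incoming memory bit is $v_u$ for $u=\mathrm{prev}(t,h)<t$, or zero if $u=0$. GATE computes this value.
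5. Input symbols are read directly, and the NAND gates follow in topological order.

The register increases only when an earlier value is restored, so it never exceeds $t$. ∎

**Main program for (a).** For $w=1,2,\dots$, evaluate the status at $R=1,2,\dots$. On overflow, move to the next $w$. On acceptance or rejection, output that answer.

**Main program for (b).** Push $x_1,\dots,x_n$ on the stack and record $n$. Run the same loop for the tabulating RAM, starting from $w=n$. That RAM's input is $1^n$, so reading an input symbol amounts to testing $R\le n$.

Suppose the RAM halts in round $t$. At this point $R=t=\mathrm{last}(t,\epsilon)$, where $\epsilon$ is the empty string. For $j=1,\dots,h$, call LINK$(j,b_j)$, where $b_j$ is popped from the stack if $j\le n$ and is zero otherwise. These bits spell the address of the lowest bit of cell $x$. By (1), $R$ ends at the last round that used this address. Output $v_R$, computed by GATE, or zero if $R=0$.

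### A.3 Resource Analysis

A *pushdown machine* has a finite control, a pushdown over a finite alphabet, and a *work word* $z=z_0z_1\cdots$ over $\{0,\dots,V-1\}$. The pushdown initially holds a symbol $\bot$ that is never popped.

A move depends on the state, the top pushdown symbol, and the first digit of $z$ or its absence. It changes the state, deletes that digit if present, and prepends at most two digits to $z$. It also either pushes or pops one symbol. A push followed by a pop simulates a move that leaves the pushdown unchanged. When $\bot$ is on top, the machine may instead halt with an output bit.

There are two input conventions.

- A *plain* machine starts with $z=x$.
- A *probing* machine starts with $z$ empty. Its moves may also depend on the *probe* $x_{\max(1,\mathrm{val}(z))}$, where $\mathrm{val}(z)=\sum_jz_jV^j$. The probe is blank if the index exceeds $n$.

**Lemma 8 (One Time Stamp Suffices).** *Let $V\ge2$. Under the hypothesis of Theorem 1(a), a probing machine decides $L$ with $|z|\le\log_VT+O(\log\log T)$ throughout. Under that of Theorem 1(b), a plain machine decides $L$ with $|z|\le\max\{n,\log_V\tau\}+O(\log\log\tau)$ throughout.*

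*Proof.* The work word is a string $E$ followed by the digits of $R$. The string $E$ encodes a scratch tape in blocks of constant length and ends with a marker block. The register is written in base $V$, least significant digit first, without high-order zeros.

By moving blocks of $E$ to the pushdown and back, the control can run any Turing machine on the scratch tape. It can also move all of $E$ to the pushdown, which exposes $R$. It can then remove the first digit of $R$, prepend a digit, or read the probe, and afterwards put $E$ back. Each of these operations leaves the pushdown as it was.

To read digit $i$ of $R$, remove digits one at a time and push them, counting on the scratch tape. Then put them back. Increment, decrement, and comparison with a number on the scratch tape work in the same way.

To save $R$, push a delimiter, then read each digit in turn and push it. To restore $R$, erase it and prepend popped digits until the delimiter appears. A second copy of $R$ is therefore never held in $z$.

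At a procedure call, the return label and the local variables go on the pushdown. They occupy $O(\log w)$ bits. The scratch tape holds only the current local variables, $w$, digit counters, and the workspace needed to describe $C_w$.

In case (a), we have $w=O(\log T)$, and Lemma 7 gives $R=O(T\log T)$. So $R$ has at most $\log_VT+O(\log\log T)$ digits, and $|E|=O(\log\log T)$.

In case (b), the same bounds hold with $\tau$ in place of $T$, because $n\le\log_2\tau$. Storing $n$ takes $O(\log\log\tau)$ digits. The initial transfer of $x$ to the pushdown needs $|z|\le n+O(\log n)$. ∎

### A.4 Transformer Construction

We describe a family of generators that serves here and in Appendix B.

Split the visible sequence as $PY$, where $P$ is its longest prefix without control tokens. Designate some ordinary tokens as *markers*. Let $f$ be the position of the first marker in $P$, if there is one.

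The *type* of $P$ records whether $f$ exists, and the tokens of $P$ (or their absence) within a fixed distance of positions $1$, $f$ and $|P|$. When $f$ exists, the type may also record the probe for $x=P[1..f-1]$ and $z=P[f+d..|P|]$, where $d\ge0$ is a constant. There are finitely many types.

Each type is assigned a *script*
$$H_1\;P[I_1]\;H_2\;P[I_2]\;H_3 .$$
The $H_i$ are fixed words, and $H_1$ starts with an opener. The $I_i$ are possibly empty intervals whose endpoints lie at fixed offsets from $1$, $f$ or $|P|$. The *scripted generator* follows two rules.

1. If $Y$ and $H_1$ agree on their first $\min(|Y|,|H_1|)$ tokens, it emits token number $|Y|+1$ of the script.
2. Otherwise it emits ⟨/call⟩ if the second token of $Y$ is ⟨call⟩, and ⟨/return⟩ if not.

All our scripts end in a closer, so rule 1 never runs past the end.

**Lemma 9.** *Every scripted generator is computed by a Transformer.*

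*Proof.* Let $\lambda(i)=\lceil\log_Vi\rceil$. The embedding of position $i$ has coordinates
$$1,\quad i,\quad i^2,\quad 1/i,\quad \lambda(i),\quad \lambda(i)^2,\quad V^{\lambda(i)}.$$
Write $\ell$ for the current position and $i\le\ell$ for an attended position. Each operation below takes constantly many layers and stores its result in fresh coordinates.

- **Local operations.** ReLU layers compute affine maps, comparisons of integers, and arbitrary functions of finite-valued data.
- **Reading position $j$.** For an integer $j$, the score $2ji-i^2$ selects the position nearest to $j$.
- **Finding the first flag.** The score $\ell\cdot\mathrm{flag}_i-i$ selects the first flagged position if one exists. The retrieved flag tells whether one does.
- **Multiplying a stored number by a bit $b$.** The score $(2b-1)i$ retrieves the number from position $\ell$ if $b=1$, and from position $1$ if $b=0$. The value at position $1$ depends only on the first token, so a finite table can cancel it.

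These operations compute $f$, $|P|$, $|Y|$, the tokens recorded in the type, and the first constantly many tokens of $Y$.

It remains to compute the probe. Each position $i$ determines whether it holds a digit $z_j$, and computes $j=i-f-d$. It attends to positions $i'\le i$ with score $2j\lambda(i')-\lambda(i')^2$ and retrieves $V^{\lambda(i')}$. Since $\lambda$ takes every value from $0$ to $\lambda(i)$, a digit position obtains
$$\omega_j=V^{\min(j,\lambda(i))}.$$
Either $\omega_j=V^j$, or both numbers are at least $i$, which exceeds $n=f-1$. Hence $U=\sum_jz_j\omega_j$ equals $\mathrm{val}(z)$ unless both exceed $n$.

Each digit position forms $z_j\omega_j$ by $V-1$ multiplications by a bit, and all other positions store zero. Uniform attention gives $U/\ell$. The score $2(U/\ell)\,i-(1/\ell)\,i^2$ then selects the position nearest to $U$. The probe is the token there if that position precedes $f$, and is blank otherwise.

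Given the type, comparisons determine which piece of the script contains token $|Y|+1$. That token is a constant or is obtained by one read. A finite table applies rules 1 and 2 and produces a one-hot output.

Every number used is an integer of size polynomial in $\ell$, or such an integer divided by a position. So the precision is logarithmic. ∎

**Scripts.** Take a machine from Lemma 8, and let $m$ bound $|z|$. Encode states $p$ and pushdown symbols $\gamma$ by ordinary words $\bar p$ and $\bar\gamma$ of a fixed length $\kappa$. Let every $\bar\gamma$ begin with the token $2$, and let $2$ be the only marker.

A configuration with top symbol $\gamma$, state $p$ and work word $z$ is represented by the query $\bar\gamma\bar pz$. We use a prefixed model for a probing machine, with $d=2\kappa$, and a basic model for a plain machine. The root is recognized by the absence of a marker. In any other frame $f$ is the start of the query, and the type determines the next move.

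Let $p'$ and $z'$ be the state and work word after that move. The word $z'$ is a fixed word followed by a suffix of $P$, so the following are valid scripts. In each, $H_1$ is everything before the copied suffix, or the whole script if nothing is copied.

| Case | Script |
|---|---|
| Root | ⟨return⟩⟨call⟩ $\bar\bot\,\bar p_{\rm init}\,z_{\rm init}$ ⟨/call⟩ |
| Halt with $b$ | ⟨return⟩ $b$ ⟨/return⟩ |
| Pop | ⟨return⟩ $\bar p'z'$ ⟨/return⟩ |
| Push $\gamma'$ | ⟨return⟩⟨call⟩ $\bar\gamma$ ⟨call⟩ $\bar\gamma'\bar p'z'$ ⟨/call⟩ |

**Correctness.** We claim the following for every configuration on the machine's run. If $\gamma=\bot$, its query returns the machine's output. Otherwise its query returns the encoded state and the work word just after this occurrence of $\gamma$ is popped.

We use induction on the number of moves until that halt or pop. The halt and pop cases are immediate.

In the push case, the induction hypothesis shows that the inner call returns $\bar p''z''$, describing the machine just after $\gamma'$ is popped. The tail $Y$ is now ⟨return⟩⟨call⟩$\bar\gamma\bar p''z''$. It has an ordinary token where $H_1$ has its second ⟨call⟩, so rule 2 closes the call.

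The new query describes a later configuration with the same occurrence of $\gamma$ on top. By induction it returns the required nonempty answer $a$. The tail becomes ⟨return⟩$a$, and rule 2 closes the return. This proves the claim. The root forwards the output in the same way.

**Local space.** All payloads are ordinary, and a frame holds at most three openers. Apart from the prefix, a non-root frame has length at most
$$(2\kappa+m)+(3\kappa+m+4)=2m+O(1).$$
The root has length $n+|z_{\rm init}|+O(1)$. The local space is therefore at most $n+2m+O(1)$ in case (a). In case (b), where $m\ge n$, it is at most $2m+O(1)$. Lemmas 8 and 9 now give Theorem 1. ∎

There are $O(V^m)$ distinct queries, and each frame generates $O(m)$ tokens. This gives the counts in Remark 2.

## B Proof of Theorem 2

We use Theorem 1.1 of Williams (2025): *for every $t(n)\ge n$, a language decided by a multitape machine in time $O(t(n))$ can be decided in space $O(\sqrt{t(n)\log t(n)})$.* The input tape is read-only and does not count toward the space.

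### B.1 Recursive Construction

Let $M$ be the given machine, with its halting states made absorbing. A *window instance* consists of a state of $M$, a number $B$ in unary, the $2B+1$ cells around each head, and an index $i$ in unary. Running $M$ for $B$ steps yields an *outcome*: the new state, the head displacements, and the new contents of those cells. The instance is positive if bit $i$ of the outcome is $1$.

Direct simulation decides window instances in linear time. By Williams's theorem, some machine $M'$ decides instances of length $O(B)$ in space $O(\sqrt{B\log B})$. Choose $B=\Theta(S^2/\log S)$, so that this space is $O(S)$.

We define a procedure BIT$(x,j,\iota)$ that returns one bit of the configuration of $M$ at time $jB$. The argument $\iota$ names a bit of the state, of a head position, or of the symbol in a specified cell. For $j=0$ the answer is computed from $x$. For $j>0$ the procedure does the following.

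1. It obtains and stores the state and head positions at time $(j-1)B$, using calls at level $j-1$.
2. If $\iota$ concerns a cell outside the windows around these heads, it passes the question to level $j-1$.
3. Otherwise it runs $M'$ to obtain the required bits of the outcome. For a head position, it obtains the whole displacement and adds it to the stored position.

In step 3 the window instance is never stored. The procedure keeps only the position of the input head of $M'$. Whenever $M'$ reads a cell of a window, the procedure recomputes that cell by calls at level $j-1$.

The main program tries $j=0,1,\dots$ until the state is halting. All positions and counters have $O(\log(T+B))=O(S)$ bits. So each invocation uses space $O(S)$, and at most $\lceil T/B\rceil+2$ invocations are active at once.

### B.2 Transformer Construction

Implement this program as a one-tape machine with call states. At a call, the child starts in a fixed entry state on a copy of the caller's tape. It first erases everything except its arguments, which it moves to the left end. It returns one bit, and the caller resumes on its own tape in a state determined by the call state and that bit. Every invocation stays within the first $O(S)$ cells.

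Write a configuration as $c={\vdash}\,u\,p\,v\,{\dashv}$, with the state token $p$ just before the scanned cell. Take the state tokens as markers. A step changes $c$ only near the marker, inserting a blank at the right end when needed.

Let $c'$ be the next configuration, $c_{\rm child}$ the entry configuration of a call, and $c_b$ the configuration resumed after answer $b$. Add tags $\mathsf G,\mathsf W_0,\mathsf W_1$ to the vocabulary, and let $\mathsf W$ stand for either of the last two.

| $P$ | Script |
|---|---|
| $x$ | ⟨return⟩⟨call⟩ $\mathsf W_0\,{\vdash}\,p_{\rm init}\,x\,{\dashv}$ ⟨/call⟩ |
| $\mathsf Gc$ | ⟨return⟩⟨call⟩ $\mathsf W_0c$ ⟨/call⟩ |
| $\mathsf Wc$, ordinary step | ⟨return⟩⟨call⟩ $\mathsf W_1c'$ ⟨/return⟩ |
| $\mathsf Wc$, call state | ⟨call⟩ $\mathsf Gc_{\rm child}$ ⟨/call⟩ |
| $\mathsf Wc\,b$ | ⟨return⟩⟨call⟩ $\mathsf W_1c_b$ ⟨/return⟩ |
| $\mathsf Wc$, halting with $b$ | ⟨return⟩ $b$ ⟨/return⟩ |

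Lemma 9 implements these scripts. Each invocation has a managing frame, which is the root or is tagged $\mathsf G$, and one worker frame above it.

A worker performs one step and returns the payload ⟨call⟩$\mathsf W_1c'$. The manager's tail now differs from its $H_1$ at the tag. Rule 2 closes the call, which starts the next worker at the same depth. At a call state, the worker first starts a new manager, receives its bit $b$, and then hands back $c_b$ in the same way. When a worker returns a bare bit, rule 2 makes its manager return that bit.

### B.3 Resource Analysis

Frames have length $O(S)$, and the depth is
$$D\le2\lceil T/B\rceil+4=O(1+T\log S/S^2).$$
In a terminating run, a frame never repeats its content. It therefore generates at most $2^{O(S)}$ tokens and has at most $2^{O(S)}$ children. The total number of tokens is $2^{O(SD)}=2^{O(S+T\log S/S)}$. ∎

## C Proof of Theorem 3

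In case (a), fix $x$, omit it from all frames, and regard the root as having the empty query. In case (b), put $s=S$ and consider all $2^n$ runs together, regarding each input as a query.

In both cases, frames have length at most $s$. The future of a frame, including its answer, is determined by its current content. All runs terminate, so no frame repeats its content.

**Arbitrary models.** There are $O((V+4)^s)$ possible contents. The eventual answer from a content is obtained from at most one generator evaluation and the eventual answers from at most two other contents. Memoizing these answers gives the bound with $\beta=V+4$. From now on, assume the model is clean.

**Contents of one frame.** Consider a frame with query $q$. Call a content *settled* if it does not end in a closer. Its *shape* is obtained by deleting $q$ and then writing $0$ for each opener and $1$ for each ordinary token.

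We claim that the shapes of successive settled contents increase strictly in lexicographic order, where a proper prefix counts as smaller. Appending a token extends the shape. A completed call replaces $y$⟨call⟩$q'$ by $ya$. Because the model is clean, this opener was generated when the content was exactly $y$. The answer $a$ cannot be empty, since $y$ would then repeat. So the first changed symbol of the shape goes from $0$ to $1$. This proves the claim.

The shapes are therefore distinct. The frame has at most $K(r)$ settled contents of length at most $|q|+r$, where $K(r)=2^{r+1}$. For nesting $k$, a shape has at most $k$ zeros, and we may also take $K(r)=(r+1)^{k+1}$.

**Distinct queries.** Let $Q_\ell$ be the number of distinct queries of length $\ell$ that occur. Clearly $Q_\ell\le V^\ell$.

Now let $\ell>s/2$. A query $q'$ of this length is not a root, so it is issued from some content $y$⟨call⟩$q'$⟨/call⟩ with $|y|\le s-\ell$. The string $y$ is an earlier settled content of that frame. It determines $q'$: run the model from $y$ until the opener generated there is closed.

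Counting the possible $y$ according to the length $i$ of their own query gives
$$Q_\ell\le\sum_{i=0}^{s-\ell}V^i\,2^{s-\ell-i+1}\le2(s+1)V^{s-\ell}.$$
Hence $Q_\ell\le2(s+1)V^{\min(\ell,s-\ell)}$ for every $\ell\le s$.

**Simulation.** Run the model on a RAM with an explicit stack, and keep the answers to completed queries in a trie. A query cannot recur while it is in progress, since the run would then be infinite. Each distinct query is thus executed once. The number of generator evaluations is at most
$$2(s+1)\sum_{\ell=0}^{s}V^{\min(\ell,s-\ell)}K(s-\ell).$$

For bounded nesting this is $V^{s/2}(s+2)^{O(1)}$. For a general clean model, $V^{\min(\ell,s-\ell)}2^{s-\ell}$ increases up to $\ell=s/2$ and then decreases, so it is at most $(2V)^{s/2}$.

Each evaluation, with its stack and trie operations, costs $(n+s)^{O(1)}$ steps. All addresses are polynomial in the resulting time bound. In case (b), the root answers form the required table. ∎

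## D Proofs of Corollaries 5 and 6

**Proof of Corollary 5.** We use the usual diagonalization for RAMs (Cook & Reckhow, 1973). On an input $1^i0y$ of length $n$, simulate the $i$-th RAM program on that same input. Store its integers as bit arrays and its memory in a trie. Stop after $T(n)$ steps of the simulator, and accept exactly if the program has rejected. Reject inputs that contain no zero.

The resulting language $L$ is decidable in time $O(T)$. A fixed program running in time $t$ is simulated in $t(\log t)^{O(1)}$ steps. If that program decides $L$, then $t(\log t)^{O(1)}\ge T$ for all large $n$. Otherwise the simulation would finish on some input naming the program, and $L$ would disagree with the program there.

Theorem 3(a) now gives $\beta^s(n+s)^{O(1)}\ge T$ for any prefixed model with local space $n+s$. If $s\ge\log_\beta T$, the claim holds. Otherwise $\log(n+s)=O(\log(n+\log T))$, and taking logarithms proves it. ∎

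**Proof of Corollary 6.** Take the probing machine of Lemma 8 with $V=2$. Put the left endmarker at position $0$, and represent $z$ by the head position $2^{|z|}+\mathrm{val}(z)$. This position is at most $T\operatorname{polylog}T$, so it lies within the padded input.

The word is empty exactly at position $1$. Removing its first digit halves the position, and the remainder is that digit. Prepending a digit doubles the position and adds the digit. The automaton performs either operation by walking to the endmarker while pushing tally marks, then walking back at the appropriate rate while popping them.

The machine of Lemma 8 consults the probe only when $z$ is the numeral of $R\ge1$, which has no high-order zeros. To probe, move the digits of $z$ to the pushdown, rebuild the position $\mathrm{val}(z)$ starting from $0$, and read the symbol there, treating $\#$ as blank. Then halve down to position $0$, pushing the remainders. These are the digits of $z$ again, and rebuilding from position $1$ restores its representation. ∎
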